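# Pursuit-Evasion Differential Games with Imperfect Exposure: A Small-Cost Separation Theorem and a Sharp Criterion for Concealment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a zero-sum pursuit-evasion differential game in which either player may pay to observe the state, and each observation leaks to the opponent through a channel that may be noisy, partial or unreliable. Controls are hidden and observation times may be adaptive and random, so both players hold private information. We solve the game to leading order in the observation cost $\varepsilon$. We assume nondegenerate additive noise, controls that enter linearly at quadratic cost, a regular full-information value, and a sensor clock with period between $\varepsilon^{4/5}$ and $\varepsilon^{2/5}$. The drift and the state costs may be nonlinear. Up to an error of order $\varepsilon^{3/5}\log^2(1/\varepsilon)$, uniformly over the channels, each player can guarantee the full-information value plus the integrated long-run value of an uncontrolled Brownian tracking game. We then consider fine clocks and observations that are either intercepted exactly or missed. A less maneuverable evader can play optimally to order $\sqrt\varepsilon$ while observing at a negligible rate if and only if every observation of the pursuer is intercepted and an explicit inequality holds. The proof uses a new Riccati equation for the pursuer's waiting times. We also compute the leading correction for perfect exposure and for exposure through fixed Gaussian noise.

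## I. Introduction

The classical theory of pursuit-evasion (PE) games lets both players see the state at all times [1], [2]. Games in which the players see different things were posed soon afterwards [3], [4] and are much harder. Each player must estimate the opponent's estimate, the opponent's estimate of that estimate, and so on [5]. This second-guessing problem is still studied for linear-quadratic-Gaussian (LQG) games with fixed sensors [6].

Active sensors add a further difficulty. A sonar pulse has a price, and it tells the opponent something about its sender. Huang and Zhu [7] modeled this trade-off by the Pursuit-Evasion-Exposure-Concealment (PEEC) game, an LQG game in which each observation shows the exact state to both players. With schedules chosen in advance, they concluded that the less maneuverable player never observes and that, over a long horizon, the other player observes periodically. Perfect exposure keeps the information symmetric. They left open the case in which the opponent receives noisier information than the observer. In that case observing can actually create an informational advantage, and that is the case studied here.

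Related work on costly sensing treats the extreme cases. Maity and Baras consider measurements that are shared [8] or private [9], and Huang, Chen and Zhu [10] study asset defense without exposure. Maity [11] shows that an evader can exploit long gaps between observations through hidden deviations, so a guarantee has to cover such deviations. Aggarwal, Başar and Maity [12] compute a best response for one sensing-limited player. They list saddle points with sensing budgets on both sides as an open question.

Our approach borrows from single-agent problems, where small frictions are often described by a local ergodic problem [13], [14], and a square-root rule for costly observation is familiar [15]. Sampling of a Wiener process is studied in [16], and transmission in the presence of a passive eavesdropper in [17], [18]. In our setting the eavesdropper also steers the state and has his own sensor.

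The contributions are as follows. They hold under the assumptions of Section II and concern small observation costs.

1. We prove a separation theorem for PEEC games with imperfect exposure and possibly nonlinear drift (Theorem 1). Control is governed by the full-information feedback. Observation and estimation are governed by a tracking game with no controlled dynamics. The guarantees hold against every admissible strategy.
2. For channels that either reveal the state or reveal nothing, we find the long-run value of the tracking game against an evader who does not observe, in the limit of a fine clock (Lemma 2 and Theorem 2). When this value is finite, the pursuer's waiting time is a quadratic function of what he knows and the evader does not.
3. For these channels and fine clocks, we determine exactly when the less maneuverable player can afford concealment (Theorem 3). The conclusion of [7] survives, at every ratio of observation costs, if the evader's own exposure probability is above an explicit threshold. It fails, at every ratio of costs, once the pursuer's observations have any chance of being missed.

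### A. Notation

A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, $\|u\|_R^2=u'Ru$, and $a^\pm=\max(\pm a,0)$. The index $i\in\{p,e\}$ refers to the pursuer or the evader. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. The vectors $\xi,\xi_0,\xi_1,\dots$ are independent standard Gaussians. The letter $c$ denotes a positive constant that may change from line to line.

## II. Formulation

The state $x(t)\in\mathbb R^n$ follows
$$dx=\big(f(t,x)+B_pu_p-B_eu_e\big)dt+C\,dw,\qquad x(0)=x_0, \tag{1}$$
where $w$ is a standard Wiener process, $C$ is invertible, and $x_0$ is known to both players. The pursuer minimizes and the evader maximizes
$$J=\mathbb E\Big[g(x(T))+\int_0^T\big(\ell(t,x)+\|u_p\|_{R_p}^2-\|u_e\|_{R_e}^2\big)dt+O_pN_p-O_eN_e\Big]. \tag{2}$$
Here $R_i$ is positive definite, $N_i$ is the number of observations made by player $i$, and $O_i>0$ is their unit cost. We put $\varepsilon=O_p+O_e$.

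Observations are possible at the *ticks* $\delta,2\delta,\dots$ that lie in $(0,T)$. At each tick the players decide simultaneously whether to observe. If player $i$ observes at time $t$, the following happens.

* He reads $x(t)$.
* With probability $\pi_i$ the observation is *intercepted*, and the opponent receives $H_ix(t)+\zeta$. The matrix $H_i$ is given, and $\zeta$ has a given law $\nu_i$ with finite second moment.
* Otherwise the observation is *missed*, and the opponent does not learn that it took place.
* The observer is told whether it was intercepted.

All coins and noises are independent of each other and of $w$. We call $(\pi_i,H_i,\nu_i)$ the *channel* of player $i$. It is an *interception channel* if $H_i=\mathrm{Id}$ and $\zeta=0$.

At time $0$ and after each tick, each player chooses his control path up to the next tick. Neither sees the other's control. A *strategy* $\sigma_i$ makes all these choices as Borel functions of the player's own record and a private random seed. We require $|u_i|$ to be at most a strategy-dependent constant times one plus the largest norm of a vector in the record. By induction over the ticks, any two strategies produce a unique square-integrable play. The lower value is $\underline J=\sup_{\sigma_e}\inf_{\sigma_p}J$.

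**Assumption 1.** The functions $f,\ell,g$ are continuous, $f$ is Lipschitz in $x$ uniformly in $t$, and $\ell,g$ grow at most quadratically. With $M_i=B_iR_i^{-1}B_i'$, the Isaacs equation
$$V_t+\tfrac12\operatorname{Tr}(CC'\nabla^2V)+f'\nabla V+\ell-\tfrac14\nabla V'(M_p-M_e)\nabla V=0,\qquad V(T,\cdot)=g,$$
has a solution $V\in C^{1,2}([0,T]\times\mathbb R^n)$. Moreover, $K=\frac12\nabla^2V$ is bounded and satisfies $|K(t,x)-K(s,y)|\le c(|t-s|^{1/2}+|x-y|)$.

This assumption is in force throughout.

**Remark 1.** Assumption 1 holds for every LQG game whose Riccati equation has a solution on $[0,T]$, and then $K$ is that solution. By classical parabolic theory [19], it also holds when $f,\ell,g$ are smooth and bounded together with all their derivatives. For example, $g(x)$ may be the probability that a final shot misses. The information pattern of [7] corresponds to interception channels with $\pi_p=\pi_e=1$. Unlike [7], we need $C$ to be invertible.

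**Remark 2.** The natural time between observations is of order $\sqrt\varepsilon$. Our results allow $\delta$ to be as small as $\varepsilon^{4/5}$, so the number of ticks on that time scale may tend to infinity.

## III. Characterization of Asymptotic Nash Strategies

### A. The Control Strategies

Let $\gamma_i=-\frac12R_i^{-1}B_i'\nabla V$ be the full-information feedback laws, and let $F=f+B_p\gamma_p-B_e\gamma_e$. The full-information trajectory $x^*$ solves $dx^*=F(t,x^*)dt+C\,dw$ with $x^*(0)=x_0$. We begin with the usual completion of squares.

**Lemma 1.** For any two strategies,
$$J=V(0,x_0)+\mathbb E\Big[\int_0^T\big(\|u_p-\gamma_p(t,x)\|^2_{R_p}-\|u_e-\gamma_e(t,x)\|_{R_e}^2\big)dt+O_pN_p-O_eN_e\Big]. \tag{3}$$

*Proof.* Apply Itô's formula to $V(t,x(t))$ and substitute the Isaacs equation. The stochastic integral has mean zero because $\nabla V$ grows at most linearly. ∎

Each player therefore tries to track his own feedback law. The sensitivity of that law to the noise is
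$$G_i(t,x)=-R_i^{-1/2}B_i'K(t,x)C.$$
For a pair $G=(G_p,G_e)$ we write
$$\alpha=\operatorname{Tr}(G_p'G_p),\qquad\beta=\operatorname{Tr}(G_e'G_e),\qquad\psi=\alpha-\beta.$$
Thus $\psi=\operatorname{Tr}\big(C'K(M_p-M_e)KC\big)$ measures the pursuer's local advantage in maneuverability.

For a constant pair $G$ and a multiple $L$ of $\delta$, we define the *tracking game* $\Gamma_L(G)$. Its state is $CW(t)$, where $W$ is a standard Wiener process that starts at $0$ and that nobody controls. The clock, channels, costs and strategies are as in Section II, with horizon $L$. In place of a control, player $i$ chooses an estimate $a_i(t)$. The payoff is
$$\mathbb E\Big[\int_0^L\big(|a_p-G_pW|^2-|a_e-G_eW|^2\big)dt+O_pN_p-O_eN_e\Big].$$

**Proposition 1.** For any channels, $\Gamma_L(G)$ has a value $v_L(G)\in[-\beta L^2/2,\alpha L^2/2]$. There is a continuous function $\Lambda(G)$ such that, for every multiple $L$ of $\delta$,
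$$-O_p\le v_L(G)-L\Lambda(G)\le O_e. \tag{4}$$

*Proof.* See Appendix A. ∎

The long-run value $\Lambda$ also depends on the costs, the channels and the clock. By (4), $|\Lambda|\le c(\sqrt\varepsilon+\delta)$ for bounded $G$.

**Theorem 1 (Separation).** There are constants $c,\varepsilon_0>0$, independent of the channels, the observation costs and the clock, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and $\varepsilon^{4/5}\le\delta\le\varepsilon^{2/5}$, and put
$$J^*=V(0,x_0)+\mathbb E\int_0^T\Lambda\big(G(t,x^*(t))\big)\,dt. \tag{5}$$
Then there are strategies $\sigma_p^*,\sigma_e^*$ such that, for all $\sigma_p$ and $\sigma_e$,
$$J(\sigma_p^*,\sigma_e)\le J^*+c\,\varepsilon^{3/5}\log^2\tfrac1\varepsilon,\qquad J(\sigma_p,\sigma_e^*)\ge J^*-c\,\varepsilon^{3/5}\log^2\tfrac1\varepsilon.$$

*Proof.* See Appendix B. ∎

**Remark 3.** The strategy $\sigma_i^*$ divides time into blocks of length about $\varepsilon^{2/5}$. The player observes at the start of each block and computes the noise-free trajectory $\dot{\bar x}=F(t,\bar x)$ from the observed state. He then plays the tracking game with $x-\bar x$ in the role of $CW$, and applies
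$$u_i=\gamma_i(t,\bar x)+R_i^{-1/2}a_i.$$
He never needs a model of how the opponent's estimation errors move the state. Inference from the timing of observations still matters, and it takes place inside the tracking game.

### B. The Observation Strategies

In this subsection both channels are interception channels, $\pi_p>0$, and $\alpha>\beta>0$. We abbreviate
$$\pi=\pi_p,\qquad q=1-\pi_p,\qquad\Phi=G_e'G_e.$$

Suppose first that the evader never observes and estimates from the last exposed state. Let $z$ be the increment of $W$ between the last exposure and the pursuer's latest observation. We call $z$ the pursuer's *secret*. At time $s$ after that observation, the two expected losses are $\alpha s$ and $z'\Phi z+\beta s$. Hence a wait of length $\Delta$ followed by an observation costs the pursuer
$$\mathcal C_\lambda(z,\Delta)=\tfrac12\psi\Delta^2-(z'\Phi z+\lambda)\Delta+O_p, \tag{6}$$
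net of a reference rate $\lambda$. The next secret is $z+\sqrt\Delta\,\xi$ with probability $q$, and $0$ otherwise.

This problem has a quartic value function. Let $\mathcal N(S)=(\operatorname{Tr}S)S+2S^2$ and $S_0=\Phi$. Put $D_j=\alpha-\operatorname{Tr}S_j$ and, as long as $D_j>0$, define
$$S_{j+1}=\pi\Phi+qS_j+q\,\mathcal N(S_j)/D_j. \tag{7}$$
We call the data *subcritical* if $D_j>0$ for all $j$.

**Lemma 2.** For subcritical data, $S_j$ increases to a solution of the Riccati equation
$$S=\Phi+\frac q\pi\,\frac{(\operatorname{Tr}S)S+2S^2}{\alpha-\operatorname{Tr}S}, \tag{8}$$
and $\operatorname{Tr}S<\pi\alpha$. Put
$$D=\alpha-\operatorname{Tr}S,\qquad\mu=\sqrt{2DO_p},\qquad\lambda_0=\mu\,\frac{\pi\alpha-\operatorname{Tr}S}{\pi D},$$
$$\Delta^*(z)=\frac{z'Sz+\mu}{D},\qquad U(z)=\frac{(z'Sz+\mu)^2-\mu^2}{2\pi D}.$$
Then, for all $z$ and all $\Delta\ge0$,
$$\mathcal C_{\lambda_0}(z,\Delta)+U(z)-q\,\mathbb EU(z+\sqrt\Delta\,\xi)=\tfrac D2\big(\Delta-\Delta^*(z)\big)^2. \tag{9}$$
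If $q>0$ and the pursuer always waits $\Delta^*(z)$, then the time until the first interception has an infinite moment of some finite order.

*Proof.* See Appendix C. ∎

For data that are not subcritical we set $\lambda_0=-\infty$. If $\pi_p=1$, then $S=\Phi$, $\lambda_0=\sqrt{2\psi O_p}$, and the rule is periodic with period $\sqrt{2O_p/\psi}$. If $\pi_p<1$, the rule is not periodic, since a larger secret is kept for longer. The secret then evolves with autoregressive conditional heteroscedasticity in the sense of Engle [20], and its heavy tail is of the kind familiar from random recursions [21].

To decide whether the evader should observe, put $b=(\beta-\pi_e\alpha)^+$ and consider the condition
$$\pi_p=1\qquad\text{and}\qquad\frac{O_e}{O_p}\ge\frac{b^2}{\psi\,(2b+\pi_e\psi)}. \tag{10}$$
The last fraction is read as $0$ when $b=0$.

**Theorem 2.** Consider the tracking game with interception channels, $\pi_p>0$ and $\alpha>\beta>0$.

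(i) We have $\Lambda\ge\lambda_0$, and $\lim_{O_e\to\infty}\limsup_{\delta\to0}\Lambda=\lambda_0$.

(ii) If (10) holds, then $\Lambda\le\lambda_0+\psi\delta/2$.

(iii) If (10) fails, then $\liminf_{\delta\to0}\Lambda>\lambda_0$.

*Proof.* See Appendix D. ∎

We now return to the game (1)–(2). A family of evader strategies indexed by $\varepsilon$ is *quiet* if $N_e=o(\varepsilon^{-1/2})$ uniformly over all plays. It is *asymptotically optimal* if it guarantees $\underline J-o(\sqrt\varepsilon)$. We allow a quiet evader rare observations because he may need them to check on the pursuer's hidden control.

**Theorem 3 (Criterion for concealment).** Consider the game (1)–(2) with interception channels and $\pi_p>0$. Suppose that $\alpha>\beta>0$ for almost every $(t,x)$. Let $\varepsilon\to0$ with $O_e/O_p$ fixed and $\delta=\varepsilon^\kappa$, where $\frac12<\kappa<\frac45$. The evader has a quiet, asymptotically optimal family of strategies if and only if (10) holds for almost every $(t,x)$.

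*Proof.* See Appendix E. ∎

**Remark 4.** The two exposure probabilities play different roles. If $\pi_p=1$, concealment is optimal at every cost ratio exactly when $\pi_e\ge\beta/\alpha$ almost everywhere. If $\pi_p<1$, it is optimal at no cost ratio, even if the evader is much less maneuverable and is always intercepted. The reason is that a long silence suggests a large secret. After a sufficiently long silence, the evader gains by paying to learn it.

### C. Explicit Values

The next result needs no assumption on the sign of $\psi$.

**Corollary 1.** In the following cases Theorem 1 remains true, with $c\delta$ added to the error, when $\Lambda$ in (5) is replaced by the stated expression.

(i) For interception channels with $\pi_p=\pi_e=1$, the expression is $\sqrt{2\psi^+O_p}-\sqrt{2\psi^-O_e}$.

(ii) For fixed matrices $H_i$, fixed nondegenerate Gaussian laws $\nu_i$ and any $\pi_i$, the expression is $\sqrt{2\alpha O_p}-\sqrt{2\beta O_e}$. Here the constants also depend on $H_i$ and $\nu_i$.

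*Proof.* See Appendix F. ∎

**Remark 5.** Under perfect exposure, the sign of $\psi(t,x)$ divides the state space into a region where the pursuer does the observing and a region where the evader does. Part (ii) answers the noisy-exposure question of [7] for small costs and fixed Gaussian noise. Both players then observe, each at his own rate.

## IV. An Example

The numerical study in [7] uses a planar double integrator with $B_p=B_e$, $R_p=0.8R_e$ and isotropic noise. There $\beta=0.8\alpha>0$ for almost every $t$, and $\Phi$ is a multiple of an orthogonal projection of rank $m=2$.

Whenever $\Phi$ is a multiple of a projection of rank $m$, so is each $S_j$. Equation (8) then reduces to a quadratic equation for $s=\operatorname{Tr}S$:
$$(s-\beta)(\alpha-s)=\frac q\pi\Big(1+\frac2m\Big)s^2.$$
The monotone iteration (7) stays below any root in $[\beta,\alpha)$. The data are therefore subcritical exactly when
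$$\frac{1-\pi_p}{\pi_p}\le\frac m{m+2}\cdot\frac{(\alpha-\beta)^2}{4\alpha\beta}.$$
In the example the right side equals $1/160$. Theorems 2 and 3 give the following classification.

| Exposure probabilities | Is concealment asymptotically optimal? |
|---|---|
| $\pi_p=1$, $\pi_e\ge0.8$ | Yes, at every cost ratio |
| $\pi_p=1$, $\pi_e<0.8$ | Exactly when $O_e/O_p\ge(4-5\pi_e)^2/(8-9\pi_e)$ |
| $160/161\le\pi_p<1$ | No, although $\lambda_0$ is finite |
| $0<\pi_p<160/161$ | No, and $\lambda_0=-\infty$ |

## V. Conclusions

Under the assumptions of Theorem 1, a PEEC game with small observation costs separates into the full-information game and a Brownian tracking game. For interception channels this yields an exact criterion for concealment to be optimal to order $\sqrt\varepsilon$. The weaker player's preference for silence depends on the stronger player being exposed every time.

We have not constructed an exact saddle point at a fixed cost, and we have no closed form for $\Lambda$ for general channels. Degenerate noise and bounded controls also remain to be treated.

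## Appendix

### A. Proof of Proposition 1

Let $P_r$ be the projection onto the ball of radius $r$. Treating $|y|\le r$ and $|y|>r$ separately gives
$$|P_ra-y|^2\le\min(|a-y|,2r)^2+4|y|^2\mathbf 1_{\{|y|>r\}}. \tag{11}$$
Estimates affect nobody's record. Hence clipping $a_i$ to $P_ra_i$ increases player $i$'s loss, against any opponent, by at most
$$4\int_0^L\mathbb E\big[|G_iW|^2;|G_iW|>r\big]dt. \tag{12}$$
This tends to $0$ as $r\to\infty$, locally uniformly in $G$. It therefore suffices to show that the game with $|a_p|,|a_e|\le r$ has a value that is continuous in $G$.

We use the idea of the sequence form [22]. Let $\omega$ consist of $W$ and the coins and noises for all ticks. Let $d$ range over the finitely many lists of observation decisions of both players. The pair $(\omega,d)$ determines both records.

Let $I_i$ indicate that $\sigma_i$, given these records, makes the decisions that $d$ prescribes for player $i$. Let $l_i$ be his resulting tracking loss plus observation cost. Averaging $I_i$ and $I_il_i$ over his seed gives functions $X_i(\omega,d)$ and $Y_i(\omega,d)$. The seeds are independent, and exactly one $d$ satisfies $I_pI_e=1$. The payoff is therefore
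$$\sum_d\mathbb E\,[Y_pX_e-X_pY_e].$$

This is a bounded bilinear form on a Hilbert space of square-integrable functions. The attainable pairs $(X_i,Y_i)$ form a bounded set, which is convex because a seed can choose between two strategies. The norm closures of these sets are weakly compact. By the minimax theorem [23], a separately continuous bilinear form has a value on two compact convex sets. Passing to norm closures changes neither the upper nor the lower value. So the clipped game has a value. Its payoff is locally Lipschitz in $G$, uniformly in the strategies, and hence $v_L$ exists and is continuous.

The bounds on $v_L$ follow from the strategies that never observe and use the estimate $0$.

In $\Gamma_{L+L'}$, let the pursuer play nearly optimally for $\Gamma_L$ and then observe at time $L$. Afterwards he plays $\Gamma_{L'}$ for $W(L+\cdot)-W(L)$ with a fresh seed, adding $G_pW(L)$ to his estimates. Condition on everything up to and including the tick $L$, and on the evader's seed. The evader's later signals differ from those of $\Gamma_{L'}$ by constants. After subtracting $G_eW(L)$ from his estimates, his continuation is thus a strategy in $\Gamma_{L'}$. An observation by him at time $L$ only lowers the payoff.

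Hence $v_{L+L'}\le v_L+v_{L'}+O_p$. By symmetry, $v_{L+L'}\ge v_L+v_{L'}-O_e$. Fekete's lemma gives
$$\Lambda:=\lim_L\frac{v_L}L=\inf_L\frac{v_L+O_p}L=\sup_L\frac{v_L-O_e}L.$$
This proves (4). The convergence is uniform in $G$, so $\Lambda$ is continuous. ∎

### B. Proof of Theorem 1

Rescaling the controls, we may assume $R_p$ and $R_e$ are identity matrices. The assumptions are symmetric in the players, so we only construct $\sigma_p^*$. Throughout, $\varepsilon$ is small.

Let $h$ be the least multiple of $\delta$ with $h\ge\varepsilon^{2/5}$, so that $h\le2\varepsilon^{2/5}$. Put
$$t_k=kh,\qquad r=h^{1/2}\log(1/h),\qquad e_i=u_i-\gamma_i(t,x).$$

We use the following fact. Let $\omega$ be independent of a Wiener process $w$, let $\vartheta$ be adapted to $\omega$ and $w$, and let $Y=w+\int\vartheta\,ds$. The relative entropy of the law of $(\omega,Y)$ with respect to that of $(\omega,w)$ is at most $\frac12\mathbb E\int|\vartheta|^2ds$. This is Föllmer's bound [24, Proposition 1], applied conditionally on $\omega$. By Pinsker's inequality, every bounded Borel functional $\Xi$ satisfies
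$$|\mathbb E\,\Xi(\omega,Y)-\mathbb E\,\Xi(\omega,w)|\le\sup|\Xi|\,\Big(\mathbb E\int|\vartheta|^2ds\Big)^{1/2}. \tag{13}$$

*Step 1: The strategy.* The range of $G(t,x)$ is bounded. On this range, the clipping error (12) with $L=h$ is at most $h^3$, by the Gaussian tail bound. Comparing clipped games gives
$$|v_h(G)|\le ch^2,\qquad|v_h(G)-v_h(\tilde G)|\le ch^{3/2}r\,|G-\tilde G|+ch^3. \tag{14}$$
Fix a finite $h^{1/2}$-net in the range. For each net point $G$, fix a pursuer strategy in $\Gamma_h(G)$ that has $|a_p|\le r$ and guarantees $v_h(G)+2h^3$.

The pursuer observes at every $t_k\in(0,T)$. On the block starting at $t_k$, he selects a nearest net point $G$ to $G(t_k,x(t_k))$ and solves $\dot{\bar x}=F(t,\bar x)$ with $\bar x(t_k)=x(t_k)$. He runs the selected strategy with a fresh seed, subtracting $\bar x$ from his readings and $H_e\bar x$ from intercepted signals. He applies $u_p=\gamma_p(t,\bar x)+a_p$. On a final incomplete block he takes $a_p=0$ and makes no further observation. This strategy is admissible.

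*Step 2: Estimates on one block.* Fix any evader strategy. Let $\mathbb E_k$ be expectation given the evader's seed and everything up to and including the tick $t_k$. In Steps 2–4 all integrals are over one complete block. Put
$$X_k=1+|x(t_k)|^2,\qquad Z_k=\mathbb E_k\int|e_e|^2,\qquad Y=C^{-1}(x-\bar x).$$
Also put $a_e=u_e-\gamma_e(t,\bar x)$ and $y_i=\gamma_i(t,x)-\gamma_i(t,\bar x)$, so that $e_i=a_i-y_i$. Since $|\bar x-x(t_k)|\le chX_k^{1/2}$, Assumption 1 gives
$$|y_i|\le c|Y|,\qquad|y_i-G_iY|\le c\big(|Y|^2+hX_k\big). \tag{15}$$

The dynamics can be written as $dx=(F+B_pe_p-B_ee_e)dt+C\,dw$. Hence $Y=\tilde w+\int\vartheta$, where $\tilde w=w-w(t_k)$ and $|\vartheta|\le c(|Y|+r+|e_e|)$. Gronwall's inequality gives $\sup|Y|\le c(A_1+A_2)$, where
$$A_1=\sup|\tilde w|+hr,\qquad A_2=\int|e_e|,\qquad\mathbb E_kA_2^2\le hZ_k.$$
Consequently,
$$\mathbb E_k\sup|Y|^2\le ch(1+Z_k),\quad\mathbb E_k\!\int|e_p|^2\le c(hr^2+h^2Z_k),\quad\mathbb E_k\!\int|\vartheta|^2\le c(hr^2+Z_k). \tag{16}$$

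*Step 3: Truncation.* Let $N_i^k$ count the observations strictly inside the block. Define
$$\Theta_i=\int\min(|a_i-G_iY|,2r)^2,\qquad\Xi=\Theta_p-\Theta_e+O_pN_p^k-O_eN_e^k.$$
We have $\Theta_i\le4hr^2$ and $O_iN_i^k\le\varepsilon h/\delta\le h^{3/2}$. Thus $|\Xi|\le ch^{3/2}$.

The map $y\mapsto\min(|y|,2r)^2$ is $4r$-Lipschitz. By (15) and (16),
$$\Big|\mathbb E_k\int\min(|e_i|,2r)^2-\mathbb E_k\Theta_i\Big|\le ch^2r(X_k+Z_k). \tag{17}$$
If $|e_p|>2r$, then $r<|y_p|\le c\max(A_1,A_2)$ and $|e_p|\le2|y_p|$. Therefore
$$\mathbb E_k\int|e_p|^2\mathbf 1_{\{|e_p|>2r\}}\le ch\,\mathbb E_k\big[A_1^2\mathbf 1_{\{cA_1>r\}}+A_2^2\big]\le c(h^3+h^2Z_k). \tag{18}$$

The block's contribution to (3) is
$$\Pi_k=\mathbb E_k\Big[\int|e_p|^2+O_pN_p^k-O_eN_e^k\Big]-Z_k.$$
Bound the integral by (17) and (18). Write $Z_k=h^{1/2}Z_k+(1-h^{1/2})Z_k$, and bound the second part from below by (17). Using $\Theta_e\le4hr^2$, we obtain
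$$\Pi_k\le\mathbb E_k\Xi+ch^{3/2}r^2X_k-\tfrac34h^{1/2}Z_k. \tag{19}$$

*Step 4: Comparison with the tracking game.* Let $\omega$ consist of the block's coins and noises and the pursuer's fresh seed. Given the past, all decisions in the block are Borel functions of $(\omega,Y)$, and hence so is $\Xi$. Let $\mathbb E^0\Xi$ be the mean of this function when $Y$ is replaced by a Wiener process independent of $\omega$. By (13) and (16),
$$\mathbb E_k\Xi-\mathbb E^0\Xi\le ch^{3/2}\big(h^{1/2}r+Z_k^{1/2}\big)\le ch^2r+\tfrac14h^{1/2}Z_k.$$

After this replacement, the same functions describe a play of $\Gamma_h(G)$ between the pursuer's selected strategy and some evader strategy. Clip the latter to radius $r$. By (11), its expected tracking loss is at most $\mathbb E^0\Theta_e+h^3$. The pursuer's tracking loss is at least $\Theta_p$. Hence $\mathbb E^0\Xi\le v_h(G)+3h^3$. With (14) and (19), this gives
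$$\Pi_k\le v_h\big(G(t_k,x(t_k))\big)+ch^{3/2}r^2X_k-\tfrac12h^{1/2}Z_k. \tag{20}$$

*Step 5: Summation.* Let $Z=\mathbb E\int_0^T|e_e|^2dt$. The bounds (16) also hold on an incomplete block, which therefore contributes at most $chr^2-Z_k/2$. Summing (16) gives $\mathbb E\int_0^T|e_p|^2dt\le c(r^2+Z)$. Gronwall's inequality then gives $\mathbb EX_k\le c(1+Z)$. Observations at the times $t_k$ add at most $\varepsilon T/h\le Th^{3/2}$ to the payoff. Summing (20) over the complete blocks, we find
$$J-V(0,x_0)\le\mathbb E\sum_kv_h\big(G(t_k,x(t_k))\big)+ch^{1/2}r^2-\tfrac14h^{1/2}Z. \tag{21}$$

The path $x$ is obtained from $w+\int C^{-1}(B_pe_p-B_ee_e)dt$ by the same map that produces $x^*$ from $w$. The sum in (21) is bounded in absolute value by $ch$. By (13), replacing $x$ by $x^*$ changes its mean by at most
$$ch(r+Z^{1/2})\le chr+\tfrac14h^{1/2}Z.$$
The last term is absorbed by the last term of (21).

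Finally, $\mathbb E|G(t,x^*(t))-G(t_k,x^*(t_k))|\le ch^{1/2}$ on block $k$. By (14) and (4),
$$\mathbb E\,v_h\big(G(t_k,x^*(t_k))\big)\le\mathbb E\int_{t_k}^{t_{k+1}}\Lambda\big(G(t,x^*(t))\big)dt+\varepsilon+ch^2r.$$
Since $|\Lambda|\le ch$, the incomplete block changes the integral in (5) by at most $ch^2$. We conclude that $J\le J^*+ch^{1/2}r^2$. This proves the theorem, because $h^{1/2}r^2\le c\,\varepsilon^{3/5}\log^2(1/\varepsilon)$. ∎

We record a variant for later use. If the strategies chosen in Step 1 are suboptimal by a further $\eta h$, the same proof gives a guarantee that is worse by at most $\eta T$.

### C. Proof of Lemma 2

All $S_j$ are diagonal in an eigenbasis of $\Phi$. The map in (7) is monotone on nonnegative diagonal matrices of trace below $\alpha$, and $S_1\ge S_0$. So $S_j$ increases to a limit $S$.

If $q=0$, then $D=\psi>0$. If $q>0$, then $\alpha>\operatorname{Tr}S_{j+1}\ge q\beta^2/D_j$, and again $D>0$. Passing to the limit in (7) gives (8). Write $s=\operatorname{Tr}S$. The trace of (8) gives $s>qs^2/(\pi D)$, so
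$$\frac{qs}{\pi D}<1. \tag{22}$$
This is equivalent to $s<\pi\alpha$, and also to $q\alpha<D$.

For $y=z'Sz$ and $\hat y=(z+\sqrt\Delta\,\xi)'S(z+\sqrt\Delta\,\xi)$, the Gaussian moment formulas give
$$\mathbb E\hat y=y+s\Delta,\qquad\mathbb E\hat y^2=y^2+2\Delta\,z'\mathcal N(S)z+\Delta^2\operatorname{Tr}\mathcal N(S). \tag{23}$$
By (8) and the identity $\mu-\lambda_0=q\mu s/(\pi D)$,
$$q\,\mathbb EU(z+\sqrt\Delta\,\xi)=qU(z)+\Delta\big(z'(S-\Phi)z+\mu-\lambda_0\big)+\tfrac12(s-\beta)\Delta^2.$$
Together with $\pi U(z)+O_p=\frac D2\Delta^*(z)^2$, this proves (9).

Now let $q>0$. Define $z_0=0$, $\Delta_k=\Delta^*(z_k)$ and $z_{k+1}=z_k+\sqrt{\Delta_k}\,\xi_k$. For an integer $j\ge1$, the function $v\mapsto(v'Sv)^j$ is convex and even. By the symmetry of $\xi_k$,
$$\mathbb E\Delta_{k+1}^j\ge D^{-j}\,\mathbb E(z_{k+1}'Sz_{k+1})^j\ge D^{-j}\,\mathbb E(\xi'S\xi)^j\;\mathbb E\Delta_k^j.$$
Since $\xi'S\xi$ is unbounded, we can choose $j$ with $q\,\mathbb E(\xi'S\xi)^j\ge D^j$. The time $\tau$ of the first interception then satisfies $\mathbb E\tau^j\ge\sum_kq^k\mathbb E\Delta_k^j=\infty$. ∎

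### D. Proof of Theorem 2

*Step 1: Cycles and the lower bound in (i).* Assume the data are subcritical, since otherwise the lower bound is trivial. Let the evader be *silent*, meaning that he never observes and estimates from the last exposed state. Divide time into cycles that end at interceptions.

Given a pursuer strategy on $[0,L)$, extend it by observing at time $L$ and at every later tick until the current cycle ends, estimating from the latest reading. This adds at most $(O_p+q\alpha\delta^2)/\pi$ to the expected payoff.

Condition on the past at the start of a cycle and on the pursuer's seed. His behavior in the cycle is then a *plan*: a sequence of bounded waits $\Delta_k$ depending on $z_0,\dots,z_k$, where $z_0=0$ and $z_{k+1}=z_k+\sqrt{\Delta_k}\,\xi_k$. Wait $k$ is reached with probability $q^k$, and his best estimate comes from his latest reading. By (6) and (9), the expected payoff of the cycle, net of the rate $\lambda_0$, is at least
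$$\mathcal R=\frac D2\sum_kq^k\,\mathbb E\big(\Delta_k-\Delta^*(z_k)\big)^2\ge0. \tag{24}$$
At most $L/\delta$ cycles begin before time $L$, and their total length is at least $L$. Summing over them shows that the silent evader guarantees
$$\lambda_0L-(O_p+q\alpha\delta^2)/\pi. \tag{25}$$
Thus $\Lambda\ge\lambda_0$.

We also need a bound on the mean cycle length $\bar\tau=\sum_kq^k\mathbb E\Delta_k$. With $s=\operatorname{Tr}S$, we have $\mathbb Ez_k'Sz_k=s\sum_{j<k}\mathbb E\Delta_j$. The Cauchy–Schwarz inequality gives
$$\bar\tau\le\sum_kq^k\mathbb E\Delta^*(z_k)+c\sqrt{\mathcal R}=\frac\mu{\pi D}+\frac{qs}{\pi D}\,\bar\tau+c\sqrt{\mathcal R}.$$
By (22), it follows that
$$\bar\tau\le c(1+\mathcal R). \tag{26}$$

*Step 2: The limit in (i).* Fix a real $\lambda>\lambda_0$. We first find finitely many waits $\Delta_0,\dots,\Delta_{m-1}$, each a nonnegative even polynomial in the current secret, with $\Delta_0>0$ and
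$$\sum_{k<m}q^k\,\mathbb E\,\mathcal C_\lambda(z_k,\Delta_k)+q^mO_p/\pi<0. \tag{27}$$

Start from $U_0=0$, and let $U_{j+1}(z)$ be the maximum over $\Delta\ge0$ of the left side of (28) below. For $\lambda\ge0$, and as long as $D_0,\dots,D_{j-1}>0$, induction using (23) gives
$$-\mathcal C_\lambda(z,\Delta)+q\,\mathbb EU_j(z+\sqrt\Delta\,\xi)=qU_j(z)-O_p+(z'S_jz+\mu_j)\Delta-\tfrac12D_j\Delta^2, \tag{28}$$
where $\mu_0=\lambda$ and $\mu_{j+1}=\pi\lambda+q\alpha\mu_j/D_j$. If also $D_j>0$, the maximizer is $(z'S_jz+\mu_j)/D_j$, and
$$U_{j+1}(z)=qU_j(z)-O_p+\frac{(z'S_jz+\mu_j)^2}{2D_j}.$$

For subcritical data, $q\alpha<D$ gives $\mu_j\to\mu\lambda/\lambda_0$. Hence $U_j(0)\to O_p(\lambda^2/\lambda_0^2-1)/\pi>0$. The maximizers then satisfy (27) for large $m$.

Otherwise $q>0$, and there is a first $j$ with $D_j\le0$. Run the recursion with $\lambda$ and $O_p$ replaced by $0$. Then $U_j\ge0$, and the right side of (28) is at least $\Delta z'\Phi z$. Wait first for time $1$, then for time $\Delta$, and then use the $j$ maximizers. The total cost is at most $\psi/2-q\beta\Delta$, which is negative for large $\Delta$. Now scale time by $a$ and secrets by $\sqrt a$. This negative cost is multiplied by $a^2$, whereas the omitted terms in $\lambda$ and $O_p$ are at most $c(1+a)$. So (27) holds for large $a$.

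The pursuer now rounds these waits up to positive multiples of $\delta$. After $m$ misses he observes at every tick. He restarts whenever he is intercepted, estimates from his latest reading, and ignores the evader's observations. His waits are even functions of the secret. By reflection, the best estimate of an evader who never observes therefore comes from the last exposed state.

Against that evader the cycles are independent and identically distributed. As $\delta\to0$, their mean payoff net of the rate $\lambda$ tends to the left side of (27), by dominated convergence. Their lengths are at least $\Delta_0$. The total absolute payoff accrued in a cycle has a second moment bounded uniformly in $\delta\le1$, because all waits are bounded by polynomials in Gaussian variables. For $L\ge1$, at most $cL$ cycles begin before time $L$, so the largest of their absolute payoffs has mean at most $c\sqrt L$. By Wald's identity, the payoff on $[0,L)$ is at most $\lambda L+c\sqrt L$ for small $\delta$.

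Consider now any evader strategy, and let $p$ be its probability of observing at least once. Modify it so that it never observes and uses the estimate $0$ from the moment it first would have. Its tracking loss increases by at most
$$\mathbb E\Big[\int_0^L|G_eW|^2dt;\,N_e\ge1\Big]\le cL^2\sqrt p.$$
The original strategy therefore obtains at most $\lambda L+c\sqrt L+cL^2\sqrt p-O_ep$. By (4),
$$\Lambda\le\lambda+c\big(L^{-1/2}+L^3/O_e\big),$$
with $c$ independent of $\delta$, $L$ and $O_e$. Letting $\delta\to0$, $O_e\to\infty$, $L\to\infty$ and $\lambda\downarrow\lambda_0$, in this order, proves (i).

*Step 3: Proof of (ii).* Put $\Delta^\circ=\sqrt{2O_p/\psi}$. The inequality in (10) says that
$$\max_{0\le t\le\Delta^\circ}\big[bt(\Delta^\circ-t)-\tfrac12\pi_e\psi t^2\big]\le O_e. \tag{29}$$
Let $\Delta$ be the largest multiple of $\delta$ not exceeding $\max(\delta,\Delta^\circ)$, and put $\lambda=\psi\Delta/2+O_p/\Delta$. Then
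$$\lambda-\lambda_0=\frac{\psi(\Delta-\Delta^\circ)^2}{2\Delta}\le\frac{\psi\delta}2.$$
The pursuer observes a time $\Delta$ after the last intercepted observation of either player, and estimates from the last exposed state. If $\Delta=\delta$, this clearly guarantees the rate $\lambda$. Otherwise $\Delta\le\Delta^\circ$, so $\lambda\ge\psi\Delta$.

Let $t$ be the time since the last exposure, and let $s\le t$ be the time since the evader last saw the state. Let $z$ be the increment of $W$ between those two moments. Given the evader's record, the expected running payoff is at most $|G_pz|^2+\psi s$. Define
$$\phi=(|G_pz|^2+\psi s)(\Delta-t)+\tfrac12\psi t^2+(\lambda-\psi\Delta)t\ge0.$$
Between observations, $\dot\phi=\lambda-|G_pz|^2-\psi s$. Also $\phi=0$ just after an exposure, and $\phi=O_p$ when $t=\Delta$.

An observation by the evader at $t=\Delta$ only costs him $O_e$. One at $t<\Delta$ changes the sum of $\phi$ and the accumulated payoff, in expectation, by
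$$(1-\pi_e)\beta s(\Delta-t)-\pi_e\phi-O_e\le(\beta-\pi_e\alpha)s(\Delta-t)-\tfrac12\pi_e\psi t^2-O_e.$$
By (29) this is nonpositive. The expected payoff on $[0,L)$ is therefore at most $\lambda L$, which proves (ii).

*Step 4: Proof of (iii).* If $\lambda_0=-\infty$, the claim follows from Proposition 1. Assume the data are subcritical.

A *probe* is one observation by the evader at a fixed age of the cycle, rounded up to a tick. Let $\Psi$ be the expected payoff of a cycle with a probe, net of the rate $\lambda_0$. We will choose the age and a constant $c_1>0$ so that every plan satisfies
$$\Psi\ge-c,\qquad\text{and}\qquad\Psi\ge c_1\ \text{ whenever }\mathcal R\le c_1\text{ and }\delta\le c_1. \tag{30}$$

This suffices. Let the evader probe independently in each cycle with a small probability $\eta$. By (24), (26) and (30), the net payoff of a cycle is at least
$$(1-\eta)\mathcal R+\eta\Psi\ge c_2(1+\mathcal R)\ge c_3\bar\tau,$$
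where $c_2,c_3>0$ do not depend on the plan or on $\delta\le c_1$. A probe can only shorten a cycle. Summing as in Step 1 gives $\Lambda\ge\lambda_0+c_3$.

*The case $q=0$.* Here (29) fails, and its maximum is attained at some $\theta\in(0,\Delta^\circ)$. A plan is a single wait $\Delta$, and $\mathcal R=\psi(\Delta-\Delta^\circ)^2/2$. A probe ends the cycle if it is intercepted. Otherwise the evader uses his new reading until the pursuer observes. For a probe at age $\theta<\Delta$,
$$\Psi\ge\pi_e\big(\tfrac12\psi\theta^2-\lambda_0\theta\big)+(1-\pi_e)\big(\mathcal R+\beta\theta(\Delta-\theta)\big)-O_e.$$
For $\Delta\le\theta$ we have $\Psi\ge-O_e$. The displayed expression is bounded below and continuous in $(\theta,\Delta)$. At $\Delta=\Delta^\circ$ it equals $b\theta(\Delta^\circ-\theta)-\frac12\pi_e\psi\theta^2-O_e>0$. This proves (30).

*The case $q>0$.* Let every probe end the cycle, and reveal it and its reading to the pursuer. This can only help him. Put $\tau_k=\Delta_0+\dots+\Delta_{k-1}$.

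For a probe at age $\theta$, shorten the wait in progress so that it ends at $\theta$. Formula (6) then charges a cost $O_p$ that the pursuer may not pay, and the probe costs the evader $O_e$. Apply (9) to each wait and sum. For the shortened wait, use $\mathbb EU(z+\sqrt t\,\xi)\ge U(z)$, which holds by convexity. The sum telescopes to
$$\Psi\ge\sum_kq^k\,\mathbb E\big[qU(z_k)-O_p-O_e;\ \tau_k<\theta\le\tau_{k+1}\big]. \tag{31}$$
In particular $\Psi\ge-O_p-O_e$.

Consider the exact rule $\Delta_k=\Delta^*(z_k)$. We claim that the right side of (31) is positive for some $\theta>0$ that is not an atom of any $\tau_k$. Suppose not, and let $\tau$ be the time of the first interception. Since $\pi U+O_p=\frac D2(\Delta^*)^2$, the wait in progress at $\theta$ has second moment at most a constant $A^2$, conditionally on $\tau\ge\theta$. With conditional probability at least $3/4$, the next observation then comes by time $\theta+2A$. Hence
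$$\mathbb P(\tau>\theta+2A)\le\big(1-\tfrac34\pi\big)\,\mathbb P(\tau\ge\theta)$$
for all but countably many $\theta$. So $\tau$ has an exponential tail, contrary to Lemma 2.

Fix such a $\theta$. By monotone convergence, the sum remains positive when $U$ is replaced by $\min(U,M)$ for a large $M$. Take any sequence of plans with $\mathcal R\to0$ and $\delta\to0$, driven by the same variables $\xi_k$ as the exact rule. By (24) and induction on $k$, each $(z_k,\Delta_k)$ converges in probability to its value under the exact rule. The rounded probe ages converge to $\theta$, which is not an atom. The truncated sum therefore converges to its positive value, by dominated convergence. This proves (30) and completes the proof. ∎

### E. Proof of Theorem 3

Write $O_i=\varepsilon o_i$. For $a\ge o_e$, let $\sqrt\varepsilon\,\Lambda_\varepsilon(t,x;a)$ be the long-run value at $G(t,x)$ when the evader's cost is $\varepsilon a$. By Brownian scaling, $\Lambda_\varepsilon$ is the long-run value with costs $(o_p,a)$ and clock period $\delta/\sqrt\varepsilon$. This period tends to $0$.

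Suppose that a quiet, asymptotically optimal family exists. Raising the evader's cost from $\varepsilon o_e$ to $\varepsilon a$ lowers its guarantee by only $o(\sqrt\varepsilon)$. For fixed $a$ and small $\varepsilon$, Theorem 1 applies at both costs. It gives
$$\limsup_{\varepsilon\to0}\ \mathbb E\int_0^T\big[\Lambda_\varepsilon(t,x^*(t);o_e)-\Lambda_\varepsilon(t,x^*(t);a)\big]dt\le0.$$
The integrand is nonnegative, since a higher cost cannot help the evader. By Girsanov's theorem, the law of $x^*(t)$ is equivalent to Lebesgue measure for $t>0$. Fatou's lemma, along a fixed sequence $\varepsilon\to0$, now gives
$$\liminf\Lambda_\varepsilon(t,x;o_e)\le\limsup\Lambda_\varepsilon(t,x;a)$$
for almost every $(t,x)$. Let $a\to\infty$ through the integers. By Theorem 2(i), the left side is at most $\lambda_0$, computed with the cost $o_p$. By Theorem 2(iii), condition (10) holds almost everywhere.

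Conversely, suppose that (10) holds almost everywhere. In the evader's version of Appendix B, choose the net among values of $G(t,x)$ at which $\alpha>\beta>0$ and (10) holds. These are dense in the range, because $G$ is continuous. At each net point, (25), Theorem 2(ii) and (4) show that the silent strategy guarantees
$$\lambda_0h-O_p\ge v_h-\varepsilon-c\delta h$$
in $\Gamma_h$. Use its clipped version in every block. By the variant at the end of Appendix B, the additional loss is at most $c(\varepsilon/h+\delta)=o(\sqrt\varepsilon)$. The evader observes only at the starts of blocks, so $N_e\le T\varepsilon^{-2/5}$. This family is quiet and asymptotically optimal. ∎

### F. Proof of Corollary 1

It suffices to show that $\Lambda$ is within $c(\delta+\varepsilon^{3/5})$ of the stated expression, uniformly for bounded $G$.

(i) If $\alpha>\beta>0$, then $b=0$, and Theorem 2 gives $0\le\Lambda-\sqrt{2\psi O_p}\le\psi\delta/2$. By continuity this extends to $\alpha\ge\beta\ge0$. Exchanging the players covers $\beta\ge\alpha$.

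(ii) Take $h$ as in Appendix B. In $\Gamma_h$, let the pursuer ignore intercepted signals and observe periodically. His period is $\max(\sqrt{2O_p/\alpha},\varepsilon^{3/5})$, rounded up to a tick, and he never observes if $\alpha=0$. His total loss is at most
$$h\big(\sqrt{2\alpha O_p}+c\delta+c\varepsilon^{3/5}\big).$$

The evader intercepts at most $h\varepsilon^{-3/5}$ signals, at times from a deterministic set. Give him instead, at each time in that set, the signal $W+\sqrt\rho\,\xi$ with independent noise. For a small constant $\rho>0$ he can simulate the original channel from these signals, so this only helps him.

Let $s$ be the time since his own latest observation. His decisions are functions of his record and seed, so $W(t)$ is conditionally Gaussian given these. In each coordinate, the signals received since that observation have covariance matrix at least $\rho\,\mathrm{Id}$, and each has covariance at most $s$ with the current increment. The conditional variance is therefore at least
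$$s-h\varepsilon^{-3/5}s^2/\rho\ge(1-c\varepsilon^{1/5})s.$$
Summing over the intervals between his observations, and using the inequality of arithmetic and geometric means, his total loss is at least
$$h\sqrt{2(1-c\varepsilon^{1/5})\beta O_e}-O_e.$$
Thus $v_h/h\le\sqrt{2\alpha O_p}-\sqrt{2\beta O_e}+c(\delta+\varepsilon^{3/5})$. The lower bound follows by symmetry, and $|\Lambda-v_h/h|\le\varepsilon^{3/5}$ by (4). ∎

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] Y.-C. Ho, A. E. Bryson, and S. Baron, "Differential games and optimal pursuit-evasion strategies," *IEEE Trans. Autom. Control*, vol. 10, 1965.

[3] R. Behn and Y.-C. Ho, "On a class of linear stochastic differential games," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[4] I. Rhodes and D. Luenberger, "Differential games with imperfect state information," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[5] W. Willman, "Formal solutions for a class of stochastic pursuit-evasion games," *IEEE Trans. Autom. Control*, vol. 14, 1969.

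[6] Y. Guan, I. Shames, and T. Summers, "Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information," arXiv:2603.18304, 2026.

[7] Y. Huang and Q. Zhu, "A pursuit-evasion differential game with strategic information acquisition," arXiv:2102.05469, 2021.

[8] D. Maity and J. S. Baras, "Optimal strategies for stochastic linear quadratic differential games with costly information," in *Proc. 55th IEEE Conf. Decision and Control*, 2016.

[9] D. Maity and J. S. Baras, "Linear quadratic stochastic differential games under asymmetric value of information," *IFAC-PapersOnLine*, vol. 50, 2017.

[10] Y. Huang, J. Chen, and Q. Zhu, "Assets defending differential games with partial information and selected observations," arXiv:2103.13230, 2021.

[11] D. Maity, "Efficient communication for pursuit-evasion games with asymmetric information," arXiv:2307.01305, 2023.

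[12] S. Aggarwal, T. Başar, and D. Maity, "Best response strategies for asymmetric sensing in linear-quadratic differential games," arXiv:2406.05632, 2024.

[13] H. M. Soner and N. Touzi, "Homogenization and asymptotics for small transaction costs," *SIAM J. Control Optim.*, vol. 51, 2013.

[14] J. Cai, M. Rosenbaum, and P. Tankov, "Asymptotic lower bounds for optimal tracking: A linear programming approach," *Ann. Appl. Probab.*, vol. 27, 2017.

[15] R. Reis, "Inattentive producers," *Rev. Econ. Stud.*, vol. 73, 2006.

[16] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," arXiv:1707.02531, 2017.

[17] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," arXiv:1612.04942, 2016.

[18] A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, "Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper," *IEEE Trans. Autom. Control*, vol. 64, 2019.

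[19] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

[20] R. F. Engle, "Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation," *Econometrica*, vol. 50, 1982.

[21] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[22] B. von Stengel, "Efficient computation of behavior strategies," *Games Econ. Behav.*, vol. 14, 1996.

[23] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[24] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.
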